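# The Price of the Root in Bidirected Steiner Tree Formulations

Claude

*Autonomous unpublished manuscript*

Goemans and Myung proved that the bound given by the bidirected dicut relaxation of the Steiner tree problem does not depend on the root. We determine how far this independence extends to branch-and-cut. On planar instances of treewidth 3 with $7n+2$ vertices and edge costs 1 and 2, one root allows optimality to be proved by $n-1$ branchings on arc variables. Another root requires at least $2^{n-2}$ steps, even with arbitrary split disjunctions and split cuts. Conversely, in a connected graph with $m$ edges, a proof by $k$ branchings on arc variables can be reproduced at any other root by at most $(2m+1)^k$ branchings on split disjunctions. The exponent is best possible for every fixed $k$. We also construct instances on which exactly one terminal is a good root, and instances on which none is.

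## INTRODUCTION

An instance of the Steiner tree problem consists of a connected graph $G=(V,E)$, a set $T\subseteq V$ of at least two *terminals*, and integer edge costs $l_e$. The vertices of $N=V\setminus T$ are the *Steiner vertices*. One asks for the least cost OPT of a tree containing $T$. Let $A$ contain both orientations of every edge, each with the cost of that edge. Once a *root* $r\in T$ is chosen, a tree can be directed away from $r$ and described by arc variables.

Goemans and Myung [10] showed that the resulting dicut relaxation has the same value as a multicommodity flow relaxation and as two undirected relaxations with vertex variables. They deduced that its projection onto the edge variables is the same for all roots. Later work compared further relaxations by their values [16], studied the integrality gap [2, 15, 17], and examined Chvátal–Gomory cuts for the problem [8].

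In an exact algorithm, however, the relaxation is only the starting point for branching and cutting, and running times are known to vary with the root (see, e.g., [12]). One may ask whether this variation could be removed by a better choice of branchings and cuts. We show that it cannot, and we measure it.

- Two roots of one instance can need proofs of linear and of exponential length (Theorem 3). On the same instances, one round of cuts or one level of the Lasserre hierarchy closes the gap at the first root, whereas linearly many give no improvement at the second (Theorem 4).
- For fixed $k$, the worst-case price of moving a proof with $k$ arc branchings to another root is $\Theta(|E|^k)$ steps (Theorem 5 and Corollary 6).
- All roots but one can be exponentially bad. All roots can also be bad while the flow formulation, with integer flow variables, has a short proof (Theorems 7 and 8).
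- The vertex variables of [10] can themselves save exponentially many steps (Theorem 9).

The closest earlier lower bounds are those of Dadush and Tiwari [5] for a cropped cube and of Dey, Dubey and Molinaro [7] for packing, covering and traveling salesman formulations. They show that a given formulation needs exponentially large branching trees with general disjunctions. We use the same kind of counting argument. Our task is to make it apply to one root while another root, with the same projection and essentially the same variables, stays easy. That auxiliary variables can strengthen split cuts in general integer programs was shown in [1, 6]. We know of no earlier superpolynomial separation between two roots.

Our results concern exact proofs of optimality within a formulation. They do not bound integrality gaps, and they do not apply to graph reductions or dynamic programming.

Section 1 recalls the formulations and defines the proofs that we consider. Section 2 contains the main construction, and Section 3 the matching simulation. Section 4 treats instances with one good root or none, and Section 5 the vertex variables.

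## 1. A REVIEW OF THE FORMULATIONS AND OF BRANCH-AND-CUT

For $S\subseteq V$, we write $E(S)$ for the edges inside $S$, $\delta(S)$ for the edges with exactly one end in $S$, and $\delta^-(S)$, $\delta^+(S)$ for the arcs entering and leaving $S$. Sums are abbreviated as in $x(E(S))$. We call $w(\delta^-(i))$ the *in-degree* of $i$ under $w\in\mathbf R^A$.

### 1.1. The Formulations

We work with the bounded relaxations of [10]. Put $y_i=1$ for $i\in T$. The vertex weighted undirected relaxation, called $P'_{xy}$ there, is the set $P$ of all $(x,y)\in\mathbf R^E\times\mathbf R^N$ with $x\ge0$, $y\le1$ and

$$x(E)=y(V)-1,\qquad x(E(S))\le y(S)-y_i\quad(i\in S\subseteq V).$$

Taking $S=\{i,j\}$ and $S=V\setminus\{i\}$ shows that its points satisfy

$$x_{ij}\le y_j\quad(\{i,j\}\in E),\qquad x(\delta(i))\ge1\quad(i\in T).\tag{1}$$

The dicut relaxation with root $r$, called $Q'_w$ in [10], is the set $Q^r$ of all $w\in\mathbf R^A_+$ under which $r$ has in-degree 0, the other terminals have in-degree 1, the Steiner vertices have in-degree at most 1, and

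$$w(\delta^-(S))\ge w(\delta^-(i))\qquad(i\in S\subseteq V\setminus\{r\}).\tag{2}$$

An *$r$-orientation* of $(x,y)$ is a vector $w\ge0$ with

$$w_{ij}+w_{ji}=x_{ij}\quad(\{i,j\}\in E),\qquad w(\delta^-(r))=0,\qquad w(\delta^-(i))=y_i\quad(i\ne r).\tag{3}$$

**Proposition 1** ([10], Theorem 5 and its proof). *For every $r\in T$, every point of $P$ has an $r$-orientation, and $Q^r$ is the set of all $r$-orientations of points of $P$.*

We may therefore regard $x$ and $y$ as linear functions on $Q^r$.

Two more formulations will appear. The first is the projection $X$ of $P$ onto the $x$ variables. The second, $F^r$, consists of the pairs $(w,f)$ in which $w\in Q^r$ and, for each terminal $\rho\neq r$, $f^\rho$ is a unit flow from $r$ to $\rho$ with $0\le f^\rho\le w$. For $(w,f)\in F^r$, the vector

$$w'_{ij}=w_{ij}-f^\rho_{ij}+f^\rho_{ji}\tag{4}$$

is a $\rho$-orientation of the same $(x,y)$. Hence $w'\in Q^\rho$.

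### 1.2. Refutations

All variables of a formulation are treated as integer variables. A *split disjunction* has the form "$\pi\xi\le\pi_0$ or $\pi\xi\ge\pi_0+1$", where $\pi$ and $\pi_0$ are integral and of arbitrary size. Two kinds of steps may be applied to a polytope.

- A *branching* replaces it by its intersections with the two sides of a split disjunction. The two parts are then treated separately.
- A *cut* adds an inequality that is valid for both of these intersections.

Cuts in this sense include Chvátal–Gomory, Gomory mixed-integer and lift-and-project cuts. An *arc branching* is a branching on a single variable $w_a$.

A *refutation* of a polytope is a finite tree of steps after which all remaining polytopes are empty. Its *length* is the number of steps. A *certificate for* a formulation $K$ is a refutation of the set of points of $K$ of cost at most $\mathrm{OPT}-1$. Thus the optimal value is given for free, and only its proof is charged.

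Suppose an affine map with integer coefficients sends $K$ into $K'$. By substitution, a refutation of $K'$ gives a refutation of $K$ of the same length (cf. [7], Lemma 5). Consequently, the least length of a certificate does not increase along the sequence

$$X,\quad P,\quad Q^r,\quad F^r.\tag{5}$$

Fewer than $2^{|N|}$ branchings always suffice for $P$, since fixing $y$ to a 0–1 vector leaves a spanning tree polytope or the empty set [10].

Our lower bounds use the hiding sets of Kaibel and Weltge [11], combined with a midpoint argument of the kind used for the cropped cube in [7]. We claim no novelty for the following lemma.

**Lemma 2.** *Let $H$ be a set of integer points such that the midpoint of any two distinct members lies in the polytope $K$. Then every refutation of $K$ has length at least $(|H|-1)/2$.*

*Proof.* We show by induction on the length $k$ that $|H|\le2k+1$. If $k=0$, then $K$ is empty and $|H|\le1$.

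The disjunction of the first step divides $H$ into two parts. The midpoint of two points of one part lies in $K$ and on the corresponding side. If the step is a branching, apply the induction hypothesis to each part.

If the step is a cut, at most one point of each part violates it, since otherwise a midpoint on that side would violate it. Discard these points and apply the induction hypothesis to the rest. ∎

## 2. TWO ROOTS THAT ARE EXPONENTIALLY FAR APART

### 2.1. The Instances

Let $n\ge2$ and $q\ge1$. The graph $G_{n,q}$ has a terminal $t$, the *hub*, and a cycle of terminals $s_0,s_1,\dots,s_n$, the *ring*.

For $i=1,\dots,n$, *gadget* $i$ consists of the ring edge $s_{i-1}s_i$ and of $q$ levels. We suppress the index $i$ inside a gadget. Level $j$ has terminals $c_j,d_j,d'_j$, Steiner vertices $u_j,u'_j,v_j$, and the following ten edges:

| Steiner vertex | joined to |
|---|---|
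| $v_j$ | $c_{j-1},\ c_j,\ d_j,\ d'_j$ |
| $u_j$ | $u_{j+1},\ c_j,\ d_j$ |
| $u'_j$ | $u'_{j+1},\ c_j,\ d'_j$ |

Here $c_0=t$, $u_{q+1}=s_{i-1}$ and $u'_{q+1}=s_i$. The edges $u_jd_j$ and $u'_jd'_j$ cost 1. All other edges of the graph cost 2. There are $6nq+n+2$ vertices and $10nq+n+1$ edges. Put

$$L=8nq+2n+2.$$

The graph is planar. Draw gadget $i$ in the sector $t,s_{i-1},s_i$, with the path $t,v_1,c_1,\dots,v_q,c_q$ in the middle, the vertices $d_j,u_j$ on one side, and $d'_j,u'_j$ on the other.

For $q=1$ the treewidth is at most 3. Indeed, eliminate $d_1,d'_1,c_1,u_1,u'_1,v_1$ in this order in each gadget. Each has at most three neighbors when it is eliminated, and a wheel remains. No separation is possible on series-parallel graphs, where $P$ is integral [9].

### 2.2. Branching and Cutting

**Theorem 3.** *On $G_{n,q}$ the relaxations have value $L$, and $\mathrm{OPT}=L+1$. Moreover:*

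*(a) $Q^{s_0}$ has a certificate consisting of $n-1$ arc branchings.*

*(b) Every certificate for $Q^t$ has length at least $\frac12\big((q+1)^{n-1}-1\big)$. For $q=1$ the length is at least $2^{n-2}$.*

*Proof.* For level $j$ of a gadget, put $\sigma_j=y_{u_j}+y_{u'_j}+2y_{v_j}-2$.

**Claim 1.** *On $P$, every $\sigma_j$ is nonnegative and the cost is at least $L+\sum\sigma_j$, where the sum runs over all levels of all gadgets.*

Applying (1) at $d_j$ and $d'_j$ gives $y_{u_j}+y_{v_j}\ge1$ and $y_{u'_j}+y_{v_j}\ge1$. Hence $\sigma_j\ge0$. Since $x(E)=|T|-1+y(N)$ and $|T|-1=3nq+n+1$, the cost equals

$$2(3nq+n+1)+\sum\big(2y_{u_j}+2y_{u'_j}+2y_{v_j}-x_{u_jd_j}-x_{u'_jd'_j}\big).$$

By (1), each summand is at least $2+\sigma_j$. ◇

Let $h_j$ be the variable of the arc $(v_j,c_{j-1})$, and let $h_{q+1}=0$.

**Claim 2.** *On $Q^{s_0}$ we have $2h_j\le1+\sigma_j+h_{j+1}$ for $1\le j\le q$.*

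Apply (2) to the six vertices of level $j$. An arc entering this set is $(c_{j-1},v_j)$, or is $(v_{j+1},c_j)$ with $j<q$, or has its head at $u_j$ or $u'_j$. By (1), the first of these has value at most $y_{v_j}-h_j$, which is therefore nonnegative. Thus

$$1\le2(y_{v_j}-h_j)+h_{j+1}+y_{u_j}+y_{u'_j}=2+\sigma_j-2h_j+h_{j+1}.\qquad ◇$$

At a point of $Q^{s_0}$ of cost at most $L$, all $\sigma_j$ vanish. If $h_1\ge1$ in some gadget, Claim 2 gives $h_2\ge1,\dots,h_{q+1}\ge1$, which is false. On the other hand, the $n$ variables $h_1$ add up to the in-degree of $t$, which is 1.

Branch on these variables in gadgets $1,\dots,n-1$, always continuing on the side $h_1\le0$. Each side $h_1\ge1$ is empty. The last remaining polytope is also empty, since it forces $h_1=1$ in gadget $n$. Hence $\mathrm{OPT}\ge L+1$, and (a) will follow once we find a tree of cost $L+1$.

For $0\le p\le q$, define an arc set $B(p)$ in gadget $i$. It contains:

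- for each $j\le p$, the arcs $(c_{j-1},v_j)$, $(v_j,c_j)$, $(v_j,d_j)$, $(v_j,d'_j)$;
- for each $j>p$, the arcs $(u_{j+1},u_j)$, $(u_j,c_j)$, $(u_j,d_j)$, $(u'_j,d'_j)$, $(u'_j,u'_{j+1})$;
- the arc $(c_{p+1},u'_{p+1})$ if $p<q$, or the arc $(s_{i-1},s_i)$ if $p=q$.

Thus the first $p$ levels hang from the hub, and the other levels are served by a directed path from $s_{i-1}$ to $s_i$. The cost of $B(p)$ is $8q+2$.

For $\mathbf p\in\{0,\dots,q\}^n$, let $w^{\mathbf p}$ be the incidence vector of the arc $(s_n,s_0)$ together with $B(p_i)$ in each gadget $i$. It has cost $L$ and satisfies the in-degree conditions of $Q^t$. Its support contains a directed cycle through all ring vertices. Every vertex of in-degree 1 can be reached from $t$ or from this cycle.

Take $\mathbf p=(q,\dots,q)$, delete the edge $s_ns_0$, and add the edges $d_qu_q$ and $u_qs_0$ of gadget 1. The result is a Steiner tree of cost $L+1$. This proves (a).

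**Claim 3.** *If $\mathbf p$ and $\mathbf p'$ differ in at least two coordinates, then $\bar w=\frac12(w^{\mathbf p}+w^{\mathbf p'})$ lies in $Q^t$.*

Only (2) needs to be checked. Let $t\notin S$.

Suppose some ring vertex lies outside $S$. In each of the two supports, every vertex of in-degree 1 can be reached from that ring vertex or from $t$. So both vectors satisfy (2) for $S$, and so does $\bar w$.

Suppose instead that $S$ contains the ring. Consider a gadget $i$ with, say, $p_i<p'_i$, and let $j=p_i+1$. The directed path

$$t,\ v_1,\ c_1,\ \dots,\ v_j,\ c_j,\ u'_j,\ \dots,\ u'_q,\ s_i$$

lies in $B(p'_i)$ up to $c_j$, and in $B(p_i)$ afterwards. It enters $S$ on an arc of value at least $\frac12$. Two gadgets supply such an arc, so $\bar w(\delta^-(S))\ge1$. ◇

Claims 1 and 3 show that the relaxations have value $L$. Let $H$ consist of the vectors $w^{\mathbf p}$ for which $\sum_i p_i$ is divisible by $q+1$. There are $(q+1)^{n-1}$ of them, and any two of the index vectors differ in at least two coordinates. Lemma 2 gives (b). ∎

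By (5), the lower bound also holds for $P$ and $X$. For $q=1$, the shortest certificate for $Q^t$ has length $2^{\Theta(|V|)}$, the largest possible order of growth.

Theorem 3 holds verbatim for the classical dicut relaxation, which has only nonnegativity and dicut constraints. That polyhedron is the dominant of $Q^r$ ([10], Theorem 6). Since the costs are positive and $L$ is the optimal value of the relaxation, the two have the same points of cost at most $L$.

Part (b) also survives the free addition of any inequalities satisfied by all $w^{\mathbf p}$. These include the flow-balance inequalities $w(\delta^+(i))\ge w(\delta^-(i))$, $i\in N$, used in [12].

They also include *every* inequality with fewer than $n$ nonzero coefficients that is valid for the Steiner arborescences rooted at $t$. Such an inequality ignores some gadget $i$. In that gadget, replace $B(p_i)$ by $B(q)$, and then replace $(s_{i-1},s_i)$ by $(c_q,u'_q)$ and $(u'_q,s_i)$. This turns $w^{\mathbf p}$ into a Steiner arborescence without changing the left-hand side.

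### 2.3. Closures and Hierarchies

A *round* of split cuts adds all cuts of the current polytope at once.

The *Lasserre bound of level $j$* [13, 14] is the minimum of $\Lambda(\text{cost})$ over the linear functionals $\Lambda$ on polynomials in $w$, taken modulo the relations $w_a^2=w_a$, that satisfy:

- $\Lambda(1)=1$;
- $\Lambda(\varphi^2)\ge0$ whenever $\deg\varphi\le j+1$;
- $\Lambda(\varphi^2g)\ge0$ whenever $\deg\varphi\le j$ and $g\ge0$ is a defining inequality.

Equations count as pairs of inequalities. By Farkas' lemma, the last condition then holds for every linear inequality valid for the relaxation.

**Theorem 4.** *Consider $G_{n,1}$.*

*(a) For $Q^{s_0}$, there are $n$ Chvátal–Gomory cuts of rank one that raise the bound to OPT. The Lasserre bound of level 1 also equals OPT.*

*(b) For $Q^t$, the bound is still $\mathrm{OPT}-1$ after $n-2$ rounds of split cuts. The Lasserre bound is $\mathrm{OPT}-1$ at every level $j$ with $0\le j\le n/4-2$.*

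*Proof.* (a) Write $\sigma,h$ for $\sigma_1,h_1$ in a gadget. Claims 1 and 2 give $\sigma\ge0$ and $1+\sigma-2h\ge0$. Hence $\sigma-h\ge-\frac12$, which rounds to $\sigma\ge h$. Summing over the gadgets shows that the cost is at least $L+1$.

For the Lasserre bound, multiply the same two inequalities by $(1-h)^2$ and $h^2$, respectively. This gives $\Lambda(\sigma)\ge\Lambda(h\sigma)\ge\Lambda(h)$, and we sum as before.

(b) Since $q=1$, the map $\mathbf p\mapsto w^{\mathbf p}$ extends to an affine map on $[0,1]^n$ with integer coefficients. All its values have cost $L$.

We use the classical induction on half-integral points [3, 4]. We claim that if $\mathbf p\in\{0,\frac12,1\}^n$ has at least $j+2$ coordinates equal to $\frac12$, then $w^{\mathbf p}$ survives $j$ rounds. For $j=0$ this is Claim 3.

Let $j\ge1$ and fix a disjunction. By induction, $w^{\mathbf p}$ survives $j-1$ rounds. It lies on one of the two sides unless $\pi w^{\mathbf p}=\pi_0+\frac12$. In that case, some fractional coordinate of $\mathbf p$ has a nonzero integer coefficient in $\pi w^{\mathbf p}$. Setting this coordinate to 0 and to 1 gives one point on each side. Both survive $j-1$ rounds, and $w^{\mathbf p}$ is their midpoint. This proves the claim. Now take $\mathbf p=(\frac12,\dots,\frac12)$.

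For the Lasserre bound, let $\Lambda$ be the expectation at $w^{\mathbf p}$, with $\mathbf p$ uniform in $\{0,1\}^n$. Only the condition $\Lambda(\varphi^2g)\ge0$ needs proof. After complementing and renumbering coordinates, write

$$g(w^{\mathbf p})=\gamma+\sum_i\beta_ip_i,\qquad0\le\beta_1\le\dots\le\beta_n.$$

Claim 3, applied to the point $(\frac12,\frac12,0,\dots,0)$, gives $\gamma\ge-\beta_2$. With $\varepsilon_i=1-2p_i$, it follows that

$$g(w^{\mathbf p})\ge\beta_2\Big(\sum_ip_i-2\Big)=\frac{\beta_2}2\Big(n-4-\sum_i\varepsilon_i\Big).$$

Expand $\varphi(w^{\mathbf p})=\sum_{|I|\le j}\varphi_I\prod_{i\in I}\varepsilon_i$. The Cauchy–Schwarz inequality yields the standard estimate

$$\mathbf E\Big[\varphi^2\sum_i\varepsilon_i\Big]=2\sum_I\sum_{i\in I}\varphi_I\varphi_{I\setminus\{i\}}\le2\sqrt{jn}\;\mathbf E[\varphi^2].$$

If $0\le j\le n/4-2$, then $2\sqrt{jn}\le n-4$, and so $\mathbf E[\varphi^2g]\ge0$. ∎

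In particular, the bounds given by the first Chvátal–Gomory closure and by the first split closure both depend on the root already in $G_{3,1}$, which has 23 vertices.

## 3. THE PRICE OF CHANGING THE ROOT

We now show that a bounded number of arc branchings can always be transferred to another root in polynomially many steps. The transfer passes through the undirected formulation and uses the total unimodularity of (3).

**Theorem 5.** *Let $\nu=|E|+|N|$. If, for some root $r$, $Q^r$ has a certificate consisting of $k$ arc branchings, then $P$ has a certificate consisting of fewer than $(\nu+2)^k$ branchings on split disjunctions. So does $Q^\rho$ for every $\rho\in T$.*

*Proof.* By Proposition 1, every polytope $W$ in the given certificate has the following form. It consists of those $r$-orientations of points of $P$ of cost at most $\mathrm{OPT}-1$ that obey certain integer bounds on single variables. Let $D\subseteq\mathbf R^\nu$ be the image of $W$ in the variables $\xi=(x,y)$.

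We prove by induction that if $W$ is refuted by $k$ arc branchings, then $D$ has a refutation by branchings with at most $(\nu+2)^k$ leaves. This is clear if $W$ is empty, and in particular if $k=0$.

Otherwise, let the first branching be "$w_a\le\gamma$ or $w_a\ge\gamma+1$". Let $D_0,D_1$ be the images of its two parts. Let $k_0,k_1$ be the numbers of branchings used on these parts, so that $k=k_0+k_1+1$. For $\xi\in D$, let $\mu(\xi)$ be the least value of $w_a$ among the points of $W$ with image $\xi$.

**Claim.** *There is a finite family $\mathcal G$ of affine functions with integer coefficients such that $\mu(\xi)=\max_{g\in\mathcal G}g(\xi)$ for all $\xi\in D$.*

In (3), each arc occurs in the equation of its edge and in the equation of its head. The coefficient matrix is thus the incidence matrix of a bipartite graph. Together with nonnegativity and the bounds, the system can be written as $Mw\ge\eta(\xi)$, where $M$ is totally unimodular and $\eta$ is affine with integer coefficients. For $\xi\in D$, its solutions are exactly the points of $W$ with image $\xi$. By duality,

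$$\mu(\xi)=\max\{\lambda\,\eta(\xi):\lambda\ge0,\ \lambda M=e_a\},$$

where $e_a$ is the unit vector of $a$. The dual polyhedron does not depend on $\xi$, is pointed, and has integer vertices. These vertices give $\mathcal G$. ◇

It follows that

$$D_0=\{\xi\in D:g(\xi)\le\gamma\text{ for all }g\in\mathcal G\},\tag{6}$$

$$\{\xi\in D:g(\xi)\ge\gamma+1\}\subseteq D_1\qquad(g\in\mathcal G).\tag{7}$$

By induction, $D_0$ and $D_1$ have refutations with at most $(\nu+2)^{k_0}$ and $(\nu+2)^{k_1}$ leaves. Apply the branchings of the first one to $D$, and let $C$ be the polytope at a leaf.

Since $C\cap D_0=\emptyset$, (6) shows that the convex sets $C\cap\{g\le\gamma\}$, $g\in\mathcal G$, have no common point. By Helly's theorem, some subfamily of at most $\nu+1$ of them has no common point. Branch in turn on "$g\le\gamma$ or $g\ge\gamma+1$" for the corresponding functions, always continuing on the first side. The last polytope on that side is empty. By (7), each of the other new leaves is contained in $D_1$, and we attach the refutation of $D_1$ to it.

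The total number of leaves is at most

$$(\nu+2)^{k_0}\big(1+(\nu+1)(\nu+2)^{k_1}\big)\le(\nu+2)^k.$$

This completes the induction. The statement about $Q^\rho$ follows from (5). ∎

Consider all instances with at most $m$ edges in which some root has a certificate consisting of at most $k$ arc branchings. Let $\Phi(m,k)$ be the largest length of a shortest certificate for $Q^\rho$, over these instances and all their roots $\rho$.

**Corollary 6.** *For $k\ge1$ and $m\ge11k+12$,*

$$\frac12\left(\Big(\frac m{11(k+1)}\Big)^k-1\right)\le\Phi(m,k)\le(2m+1)^k.$$

*In particular, $\Phi(m,k)=\Theta(m^k)$ for every fixed $k$. The lower bound holds already for planar graphs with costs 1 and 2.*

*Proof.* We have $|N|\le|V|-2\le m-1$, so Theorem 5 gives the upper bound.

For the lower bound, let $n=k+1$ and take the largest $q$ with $10nq+n+1\le m$. Then $q\ge1$ and $m<10n(q+1)+n+1\le11n(q+1)$. Apply Theorem 3 to $G_{n,q}$. ∎

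## 4. INSTANCES WITH ONE GOOD ROOT OR NONE

Theorem 3 leaves open the possibility that bad roots are rare, so that trying a few roots would suffice. We rule this out with the help of two operations on a point of $Q^t$.

*Attaching.* Add a new vertex, entered by one arc of value 1 whose tail is $t$ or has in-degree 1. The result lies in $Q^t$ for the larger graph. Indeed, a set $S\not\ni t$ containing the new vertex is either entered by the new arc or contains its tail. Unused edges and unused Steiner vertices may be added as well.

*Reversing.* Reverse a directed path of arcs of value 1 from $t$ to a terminal $\rho$. The result is a $\rho$-orientation of the same $(x,y)$, and so it lies in $Q^\rho$.

Throughout this section, $G^1$ and $G^2$ are copies of $G_{n,1}$ that share only the hub $t$, and $L=10n+2$. Superscripts indicate the copy.

**Theorem 7.** *For every $n\ge2$, there is an instance with $14n+11$ vertices, $8n+7$ terminals, costs in $\{1,2,3\}$, and a terminal $r$ such that:*

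*(a) $Q^r$ has a certificate consisting of $2n-1$ arc branchings;*

*(b) for every terminal $\rho\ne r$, every certificate for $Q^\rho$ has length at least $2^{n-2}$.*

*Proof.* Add to $G^1\cup G^2$ a cycle

$$r,\ a_1,\ b_1,\ z_1,\ b_0,\ z_2,\ b_2,\ a_2,$$

in which $r,b_0,b_1,b_2$ are terminals and the other four vertices are Steiner vertices. For $\alpha=1,2$, join $a_\alpha$ to $s_0^\alpha$, and join $z_\alpha$ to every terminal of $G^\alpha$, including $t$. The edges from $z_\alpha$ to terminals of type $d$ or $d'$ cost 3. All other new edges cost 2. Put $L^*=20n+16$.

As in Claim 1, the cost of a point of $P$ is at least

$$2(8n+6)+\sum\Big[(y_u+y_v+x_{zd})+(y_{u'}+y_v+x_{zd'})\Big]+2\,y(\{a_1,a_2,z_1,z_2\}).$$

The sum runs over the $2n$ gadgets, and $z$ denotes the appropriate $z_\alpha$. By (1), each expression in parentheses inside the sum is at least 1. Also by (1), the two neighbors of each of $r,b_0,b_1,b_2$ have $y$-values adding up to at least 1.

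Hence the cost is at least $L^*$, and at cost $L^*$ all these inequalities are tight. In that case, for some $\theta$,

$$y_{a_1}=y_{z_2}=\theta,\qquad y_{a_2}=y_{z_1}=1-\theta.$$

Consider the points of $Q^r$ of cost at most $L^*$. The two arcs leaving $r$ have total value at least 1, and their values are at most $\theta$ and $1-\theta$. So the arc $(r,a_1)$ has value $\theta$. Branch on it. By symmetry, it suffices to treat the side $\theta=1$.

On this side, all edges at $a_2$ and $z_1$ have value 0. Thus $\sigma_1=0$ in every gadget of $G^1$, and the proof of Claim 2 gives $h_1\le\frac12$ there. The set $V(G^2)\cup\{z_2,b_0,b_2\}$ can be entered with positive value only on the $n$ arcs $(v_1,t)$ of $G^1$. Their variables $h_1$ therefore add up to at least 1. As in Theorem 3, $n-1$ further arc branchings finish this side. In total, $2n-1$ arc branchings show that $\mathrm{OPT}>L^*$.

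Next, extend vectors on $G^1$ by attaching the arcs

$$(s_0^1,a_1),\ (a_1,r),\ (a_1,b_1),\ (t,z_2),\ (z_2,b_0),\ (z_2,b_2),$$

together with the arcs from $z_2$ to all terminals of $G^2$ other than $t$. These arcs cost $12+(10n+2)=L^*-L$. Extending an optimal arborescence of $G^1$ shows that $\mathrm{OPT}=L^*+1$, which proves (a).

Extending the set $H$ from the proof of Theorem 3 gives $2^{n-1}$ integer points of cost $L^*$ whose pairwise midpoints lie in $Q^t$. Lemma 2 proves (b) for $\rho=t$.

If $\rho$ is $b_0$, $b_2$ or a terminal of $G^2$ other than $t$, all these points contain the path $t,z_2,\rho$. Reverse it and apply Lemma 2 to $Q^\rho$. Exchanging the two copies covers $b_1$ and the terminals of $G^1$. ∎

By (4), the flow formulation can imitate every root. It can also use different roots within one certificate, and this can be exponentially better than using the best single root.

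**Theorem 8.** *On $G^1\cup G^2$, for every terminal $\rho$, every certificate for $Q^\rho$ has length at least $2^{n-2}$, whereas $F^\rho$ has a certificate consisting of $2n$ Chvátal–Gomory cuts in the variables $(w,f)$.*

*Proof.* The terminal $t$ separates the two copies, so $\mathrm{OPT}=2L+2$.

By symmetry, let $\rho$ lie in $G^2$. Take the set $H$ on $G^1$. Attach to each of its members the same optimal arborescence of $G^2$ rooted at $t$, and reverse the path from $t$ to $\rho$. The resulting points cost $2L+1$, and their pairwise midpoints lie in $Q^\rho$. Lemma 2 gives the lower bound.

For the upper bound, the proof of Claim 1 shows that the cost is at least $2L+\sum\sigma_1$, with the sum over both copies.

Fix $\alpha\in\{1,2\}$. Map $F^\rho$ into $Q^{s_0^\alpha}$ by (4), or by dropping $f$ if $\rho=s_0^\alpha$. The variables $h_1$ of $G^\alpha$ at the image point are integer linear functions of $(w,f)$. They add up to at least 1, by (2) for the vertex set of the other copy. As in Theorem 4(a), each inequality $\sigma_1\ge h_1$ is a Chvátal–Gomory cut. The $2n$ cuts obtained for $\alpha=1,2$ raise the bound to $2L+2$. ∎

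## 5. THE VERTEX VARIABLES CANNOT BE DROPPED

It remains to separate the first two formulations in (5).

**Theorem 9.** *For every $n\ge2$, there is an instance with $6n+2$ vertices and unit costs on which $P$ has a certificate consisting of $n$ Chvátal–Gomory cuts, whereas every certificate for $X$ has length at least $2^{n-2}$.*

*Proof.* Take two terminals $r,t$ and $n$ disjoint hexagons $z,a,v,c,u,b$, in which $a,b,c$ are terminals and $z,u,v$ are Steiner vertices. For each hexagon, add the edges $rz$, $rv$, $tz$ and $tu$.

By (1), any two of $y_z,y_u,y_v$ add up to at least 1. So $y_z+y_u+y_v\ge2$ is a Chvátal–Gomory cut. These $n$ cuts give $x(E)=3n+1+y(N)\ge5n+1$.

For each hexagon, define

$$B_0=\{(r,z),(z,b),(r,v),(v,a),(v,c)\},\qquad B_1=\{(t,z),(z,a),(t,u),(u,b),(u,c)\}.$$

Using $B_0$ everywhere and adding one edge $zt$ gives a Steiner tree. Hence $\mathrm{OPT}=5n+1$, and the cuts form a certificate.

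For $\mathbf p\in\{0,1\}^n$, use $B_{p_i}$ in hexagon $i$, and let $x^{\mathbf p}$ be the incidence vector of the underlying edges. It costs $5n$.

Suppose $\mathbf p$ and $\mathbf p'$ differ in at least two coordinates, and average the two arc vectors. In exactly two hexagons where they differ, move the value $\frac12$ from $(t,z)$ to $(z,t)$. The resulting vector $w$ satisfies the in-degree conditions of $Q^r$. We check (2) for a set $S\not\ni r$.

If $t\in S$, the two paths $r,z,t$ contribute $\frac12$ each to $w(\delta^-(S))$.

If $t\notin S$, consider a vertex of $S$. If its hexagon was not modified, the inequality follows by averaging, because $B_0$ and $B_1$ are arborescences rooted outside $S$. In a modified hexagon, each Steiner vertex receives its whole in-degree directly from $r$ or $t$. Each terminal there is reached from $\{r,t\}$ by two arc-disjoint paths of value $\frac12$: $a$ through $z$ and $v$, $b$ through $z$ and $u$, and $c$ through $v$ and $u$.

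Thus $w\in Q^r$, and $\frac12(x^{\mathbf p}+x^{\mathbf p'})\in X$. Apply Lemma 2 to the vectors $x^{\mathbf p}$ with $\sum_ip_i$ even. ∎

Theorems 9, 3 and 8, in this order, give the last result.

**Corollary 10.** *The formulations $X$, $P$, $Q^r$ and $F^r$ have the same linear programming value. Nevertheless, for any two consecutive ones, there are instances and a root $r$ for which the later formulation has a certificate of length $O(|V|)$, while every certificate for the earlier one has length $2^{\Omega(|V|)}$.*

## REFERENCES

[1] M. Bodur, S. Dash, and O. Günlük, Cutting planes from extended LP formulations. *Math. Programming* **161** (2017) 159–192.

[2] J. Byrka, F. Grandoni, and V. Traub, The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. arXiv:2407.19905 (2024).

[3] V. Chvátal, W. Cook, and M. Hartmann, On cutting-plane proofs in combinatorial optimization. *Linear Algebra Appl.* **114/115** (1989) 455–499.

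[4] G. Cornuéjols and Y. Li, On the rank of mixed 0,1 polyhedra. *Math. Programming* **91** (2002) 391–397.

[5] D. Dadush and S. Tiwari, On the complexity of branching proofs. arXiv:2006.04124 (2020).

[6] S. Dash, O. Günlük, and R. Hildebrand, Binary extended formulations. arXiv:1801.01208 (2018).

[7] S. S. Dey, Y. Dubey, and M. Molinaro, Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807 (2021).

[8] D. Gaul and D. R. Schmidt, Chvátal–Gomory cuts for the Steiner tree problem. *Discrete Appl. Math.* **291** (2021) 188–200.

[9] M. X. Goemans, The Steiner tree polytope and related polyhedra. *Math. Programming* **63** (1994) 157–182.

[10] M. X. Goemans and Y.-s. Myung, A catalog of Steiner tree formulations. *Networks* **23** (1993) 19–28.

[11] V. Kaibel and S. Weltge, Lower bounds on the sizes of integer programs without additional variables. arXiv:1311.3255 (2013).

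[12] T. Koch and A. Martin, Solving Steiner tree problems in graphs to optimality. *Networks* **32** (1998) 207–232.

[13] J. B. Lasserre, An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. *SIAM J. Optim.* **12** (2002) 756–769.

[14] M. Laurent, A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. *Math. Oper. Res.* **28** (2003) 470–496.

[15] P. Paschmanns and V. Traub, The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing. arXiv:2602.19879 (2026).

[16] T. Polzin and S. Vahdati Daneshmand, A comparison of Steiner tree relaxations. *Discrete Appl. Math.* **112** (2001) 241–261.

[17] R. Vicari, Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912 (2020).
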